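\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{lemme}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\od}{\mathrm{od}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\hh}{\operatorname{ht}}
\newcommand{\pr}{\operatorname{pr}}

\title{Prescribed periodic autocorrelations of binary sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The periodic autocorrelations of a binary sequence of length $m$ are congruent to $m$ modulo $4$ and form a positive semidefinite Toeplitz matrix. We prove a converse for large $m$ and the first $k\le m/(\log m\,(\log\log m)^5)$ shifts. Integers satisfying the congruence are attained exactly, provided that their Toeplitz matrix has its eigenvalues between two fixed positive multiples of $m$ and that their sum of squares is a small enough fraction of $m^2$. This is false for $k=\lceil 2m/\log m\rceil$.

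The autocorrelations of a random sequence are known to reach the size $\sqrt{2m\log m}$. We deduce that $k$ independent uniform values within this bound, subject to the congruence, are attained with high probability up to a sharp threshold $k\sim 1.09\ldots\, m/\log^2m$.
\end{abstract}

\maketitle

\section{Introduction}

Let $S_m=(s_0,\dots,s_{m-1})\in\{-1,1\}^m$ be a binary sequence, with indices taken modulo $m$. The length $m$ need not be prime. The periodic autocorrelation of $S_m$ at the shift $u$ is
\[C_u(S_m)=\sum_{i \bmod m}s_is_{i+u}.\]
Rodier, Caullery and F\'erard \cite{RCF} proved that, for a random sequence of prime length, $\max_{u\ne0}|C_u(S_m)|$ is asymptotic in probability to
\[\lambda_m=\sqrt{2m\log m}.\]
Their proof shows that the large values of the $C_u$ with $u\le m/(4\log m)$ behave, two at a time, almost as if they were independent. We ask how many of these autocorrelations are really free of each other. If one chooses $c_1,\dots,c_k$ independently in $[-\lambda_m,\lambda_m]$, is there a binary sequence that has them as its first $k$ autocorrelations?

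We say that $c=(c_1,\dots,c_k)$ is \emph{attained} if some $S_m$ satisfies $C_u(S_m)=c_u$ for $1\le u\le k$. Two conditions are necessary. Since $\prod_i s_is_{i+u}=1$, we must have $c_u\equiv m \pmod 4$, and we then call $c$ \emph{admissible}. Also, with $c_0=m$, the matrix
\[\Gamma(c)=(c_{|i-j|})_{0\le i,j\le k}\]
must be positive semidefinite, because it is the Gram matrix of $k+1$ shifts of $S_m$. Our main result is a converse.

\begin{theo}\label{main}
Let $0<\epsilon<1$.
\begin{enumerate}
\item[a)] There is $\delta>0$ such that the following holds for all large $m$ and all
\[k\le \frac{m}{\log m\,(\log\log m)^5}.\]
Let $c$ be admissible, with $\sum_{u=1}^kc_u^2\le\delta m^2$ and with all the eigenvalues of $\Gamma(c)$ in $[\epsilon m,m/\epsilon]$. Then $c$ is attained by at least $(2-\epsilon)^m$ sequences.
\item[b)] For every $\delta>0$, all large $m$ and $k=\lceil 2m/\log m\rceil$, some vector $c$ satisfies these three conditions and is not attained.
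\end{enumerate}
\end{theo}

We do not know whether the factor $(\log\log m)^5$ can be removed. The range of a) is large enough to answer our question sharply. Let $\mathcal Q(m,k)$ be the set of admissible vectors in $[-\lambda_m,\lambda_m]^k$. Let $\kappa_*=0.8288\ldots$ be the square of the $L^2\to L^4$ norm of the sine kernel (see \cite{SV}), and put $\kappa=3/(4\kappa_*^2)=1.09\ldots$

\begin{theo}\label{cube}
Let $\epsilon>0$ and $m\to\infty$.
\begin{enumerate}
\item[a)] Every point of $\mathcal Q(m,k)$ is attained if $k\le(1-\epsilon)\sqrt{m/(2\log m)}$, and some point is not if $k\ge(1+\epsilon)\sqrt{m/(2\log m)}$.
\item[b)] The proportion of attained points in $\mathcal Q(m,k)$ tends to $1$ if $k\le(1-\epsilon)\kappa m/\log^2m$, and to $0$ if $k\ge(1+\epsilon)\kappa m/\log^2m$.
\end{enumerate}
\end{theo}

Most of the literature concerns the size of autocorrelations; see Schmidt's survey \cite{S2}. The typical aperiodic maximum was found by Schmidt \cite{S1}, and its limit law recently by Kasugai \cite{Ka}. For fixed $k$, Martins de Carvalho and Clark \cite{MC} describe the polyhedron of limiting normalized autocorrelations. Constantine and Constantine \cite{CC} ask which full autocorrelation vectors occur, and compute the marginals of dimension one and some of dimension two.

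For growing $k$, the exact results known to us concern special values. Difference sets and related objects give constant autocorrelations at special lengths \cite{S2}. The case $c=0$ is that of circulant partial Hadamard matrices, for which bounds, constructions and tables are given in \cite{CFLW,LPK}. Theorem \ref{main} provides such matrices with $m/(\log m)^{1+o(1)}$ rows for every large multiple $m$ of $4$. The analogous counting problem without the circulant condition is treated by Fourier inversion in \cite{dLL,Da}.

Our proof corrects the shifts in the order of their $2$-adic valuation. The odd shifts can be corrected digit by digit, in the spirit of Lindstr\"om's coin weighing scheme \cite{Li}. For this we combine Rudin--Shapiro polynomials with Spencer's theorem, as is done for flat polynomials in \cite{BBMST}. There are about $\log m$ digits and $\log m$ valuations, so this alone stops at a small multiple of $m/\log^2m$, short of both theorems.

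To go further, we carry a very large set of partial solutions from one valuation to the next, so that the low digits are paid for only once. This rests on a bound for a bilinear exponential sum over a cyclotomic ring, which we derive from the reverse Minkowski theorem of Regev and Stephens-Davidowitz \cite{RS}. Bounding such sums by theta series is classical (see G\"otze \cite{Go}), and our use of the bound resembles the regularity lemmas of lattice cryptography \cite{SS}.

Section \ref{prel} contains the tools and states the key proposition. Section \ref{proofs} deduces the theorems. The proposition is proved in the Appendix.

\section{Preliminaries}\label{prel}

Throughout, $m$ is large, $L=\log m$ and $\ell=\log L$. Implied constants are absolute unless indicated. We write $\E$ for expectation and $\N_p(F)=(\E|F|^p)^{1/p}$. The Euclidean norm of a vector is $|v|$. The operator and Hilbert--Schmidt norms of a matrix are $\|A\|$ and $\|A\|_{\HS}$.

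Polynomials are real Laurent polynomials $f=\sum f_uX^u$, also regarded as functions of $t$ through $X=e^{it}$. We put $f^*(X)=f(X^{-1})$ and $|f|_\infty=\max|f_u|$. For a function on the circle, $\int f$ is its mean, $\|f\|$ its supremum norm and $\|f\|_2$ its quadratic mean. If the exponents of $f$ lie in an interval of length $M$, Bernstein's inequality bounds $\|f\|$ by twice the maximum of $|f|$ at $O(M)$ fixed points. All union bounds over $t$ use this fact. The Fej\'er mean $F_j$ multiplies $f_u$ by $(1-|u|/j)_+$.

A \emph{sign polynomial on $\Sigma$} has coefficients $\pm1$ on $\Sigma$ and $0$ elsewhere. The Rudin--Shapiro polynomials, given by $P_0=Q_0=1$ and
\[P_{j+1}=P_j+X^{2^j}Q_j,\qquad Q_{j+1}=P_j-X^{2^j}Q_j,\]
are sign polynomials on $[0,2^j)$ with $P_jP_j^*+Q_jQ_j^*=2^{j+1}$.

An \emph{extension} of $y\in\R^n$ is a bounded real even function whose Fourier coefficients of indices $1,\dots,n$ are $y_1,\dots,y_n$. We denote by $[y]$ the least supremum norm of an extension. Note that $|y|\le[y]\le 2\sum|y_u|$.

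\begin{lemme}\label{round}
If the exponents of $z$ lie in an interval of $M$ integers, there is a polynomial $a$ with $a_u\in\{\lfloor z_u\rfloor,\lceil z_u\rceil\}$ and $\|z-a\|\ll\sqrt M$. We call $a$ a \emph{rounding} of $z$.
\end{lemme}

\begin{proof}
It suffices to control $O(M)$ linear forms in $M$ variables with coefficients in $[-1,1]$. Their hereditary discrepancy is $O(\sqrt M)$ by Spencer's theorem \cite{Sp}. By \cite{LSV}, the fractional coordinates can be rounded with an error at most twice the hereditary discrepancy.
\end{proof}

For a function $F$ on $\{-1,1\}^M$, let $D_jF$ be half the difference between its values at $x_j=1$ and at $x_j=-1$, and let $DF=(D_jF)_j$.

\begin{lemme}\label{conc}
Let $g$ be a centered Gaussian vector whose covariance has norm at most $2$, and let $\mu_j:\R\to[-1,1]$ be $1$-Lipschitz. Given $g$, let the $x_j$ be independent signs with means $\mu_j(g_j)$. Let $\xi=x-\E x$ and $p\ge2$.
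\begin{enumerate}
\item[(a)] For every $F$ we have $\N_p(F-\E F)\ll\sqrt p\,\N_p(|DF|)$.
\item[(b)] If $A$ is symmetric with zero diagonal and $F=\xi^{t}A\xi$, then $\N_p(F-\E F)\ll\sqrt p\,\|A\|_{\HS}+p\|A\|$.
\item[(c)] Suppose that the $\mu_j$ are constant. Let $v(x)$ be a real vector with $\E\langle b,v\rangle^2\le\beta_0^2|b|^2$ and $|D\langle b,v\rangle|\le\beta_1|b|$ for all $b$ and $x$. Then, for every complex matrix $B$ and $s>0$,
\[P\bigl(|Bv|>\beta_0\|B\|_{\HS}+s\beta_1\|B\|\bigr)\le e^{-s^2/8}.\]
\end{enumerate}
\end{lemme}

\begin{proof}
(a) The inequality is known for independent signs \cite[Theorem 15.5]{BLM}, and for functions of $g$ with the usual gradient \cite{Pi}. Apply the first to $F-\E(F\mid g)$ and the second to $\E(F\mid g)$. The derivative of the latter with respect to $\mu_j$ is $\E(D_jF\mid g)$.

(b) By (a) for linear forms, $\E|A\xi|^2\ll\|A\|_{\HS}^2$. Moreover $D_j|A\xi|^2=2(A^2\xi)_j-2(A^2)_{jj}x_j$. Hence, by (a), $Z=\N_{2p}(|A\xi|)$ satisfies
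\[Z^2\ll\|A\|_{\HS}^2+\sqrt p\,\|A\|(Z+\|A\|_{\HS}),\]
so that $Z\ll\|A\|_{\HS}+\sqrt p\,\|A\|$. Now use (a) with $DF=2A\xi$.

(c) At a given $x$, write $Z=|Bv|$ as $\langle b,v\rangle$, where $b$ is a supporting functional of the seminorm $|B\,\cdot\,|$. Then $|b|\le\|B\|$, and changing $x_j$ lowers $Z$ by at most $2|D_j\langle b,v\rangle|$. The squares of these decreases sum to at most $w=4\beta_1^2\|B\|^2$. By \cite[Theorem 6.7]{BLM}, this implies $P(Z>\E Z+s)\le e^{-s^2/2w}$. Finally $\E Z\le\beta_0\|B\|_{\HS}$.
\end{proof}

\begin{lemme}\label{filter}
Suppose that $\gamma_0=1$ and that $(\gamma_{|i-j|})_{0\le i,j\le k}$ has its eigenvalues in $[\epsilon/2,2/\epsilon]$. For each integer $r\ge1$ there is a polynomial $g$, with exponents in $[0,r(k+1))$, such that
\[\|g\|^2\le\frac{2r}\epsilon,\qquad \|g-1\|_2^2\le\frac4\epsilon\sum_{u=1}^k\gamma_u^2,\qquad \bigl[(\gamma_u-(gg^*)_u)_{1\le u\le k}\bigr]\le\frac8{\epsilon r}.\]
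\end{lemme}

\begin{proof}
Let $f>0$ be the spectral density of the autoregressive process of order $k$ with covariances $\gamma_0,\dots,\gamma_k$. By Szeg\H o's formula \cite{GS}, $\exp\int\log f$ is the prediction error. This is a Schur complement of our matrix, so it is at least $1-2\epsilon^{-1}\sum_{u\ge1}\gamma_u^2$.

Let $j=k+1$. We have $F_{rj}f(t)=(rj)^{-1}\int|\sum_{0\le u<rj}e^{iu(t-s)}|^2f(s)$. Cutting the sum into $r$ blocks of length $j$ gives $F_{rj}f\le2r/\epsilon$. Write $F_{rj}f=gg^*$ with $g$ outer and $g_0>0$. Then $\|g\|_2=1$, and $g_0^2\ge\exp\int\log f$ by Jensen's inequality. The second bound follows from $\|g-1\|_2^2=2-2g_0\le2-2g_0^2$. Finally, the vector $\gamma_u-(gg^*)_u=u\gamma_u/(rj)$ has the extension $(2/r)(F_{2j}f-F_jf)$.
\end{proof}

\begin{prop}\label{key}
There is an absolute constant $\eta>0$ with the following property. Let $0<\alpha<1$ be fixed, let $m$ be large and let $k\le m/(L\ell^5)$. There is a set $\Sigma\subset[0,\alpha m]$ such that, for every $y\in\Z^k$ with $[y]\le\eta\alpha m$, some sign polynomial $x$ on $\Sigma$ satisfies
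\[|(xx^*)_u-y_u|\le1\qquad(1\le u\le k).\]
\end{prop}

The proof is given in the Appendix (section \ref{annex}).

\section{Proof of theorems \ref{main} and \ref{cube}}\label{proofs}

\begin{proof}[Proof of theorem \ref{main} a)]
We choose $\alpha$, $1/r$, $\rho$ and $\delta$ in this order, each small in terms of $\epsilon$ and of the preceding ones. The constants in $O_r$ depend on $r$ and $\epsilon$ only. For $v\in\R^m$ we write $\mathbf C(v)=(C_u(v))_{1\le u\le k}$. Take $\Sigma$ from proposition \ref{key} and put
\[N=\lceil\alpha m\rceil+2k+1,\quad m'=m-2N-r(k+1),\quad I=[2N,m),\quad I'=[2N,2N+m').\]
Since $m-m'\le\epsilon m/2$, lemma \ref{filter} applies to $\gamma_u=c_u/m'$ $(1\le u\le k)$. It gives $g=1+a$ with $\|a\|=O_r(1)$ and $\|a\|_2^2\le16\delta/\epsilon$.

\smallskip
\emph{A real sequence.} Let $\sigma\in\{-1,1\}^m$ be uniform. The polynomial $h=a\sum_{i\in I'}\sigma_iX^i$ is supported in $I$. Define
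\[v_i=\sigma_i+h_i\quad(i\in I),\qquad v_i=v_{i+N}=\sigma_i\quad(i\in[0,N)\setminus(k+\Sigma)),\]
and $v_i=0$ elsewhere. Then $\E C_u(v)=m'(gg^*)_u$ for $1\le u\le k$. For each $t$, the sum $\sum_{u=1}^kC_u(v)\cos ut$ is a quadratic form in $\sigma$ with operator norm $O_r(k)$ and Hilbert--Schmidt norm $O_r(\sqrt{mk})$. Its diagonal part is constant. As $kL=o(m)$, lemma \ref{conc}(b) with $p=L$ shows that, with probability $1-o(1)$,
\begin{equation}\label{real}
[c-\mathbf C(v)]\le 8m/(\epsilon r)+o(m).
\end{equation}

\smallskip
\emph{Rounding to signs.} Let $w=v$ outside $I$. Given $\sigma$, let the $w_i$ for $i\in I$ be independent signs with means
\[\mu_i=\frac{\sigma_i+\rho\sin(h_i/\rho)}{1+\rho}.\]
Put $\xi=(w-\mu)1_I$ and $e_i=\varphi(h_i)$, where $\varphi(s)=s-\rho\sin(s/\rho)$. Then
\[w-v=\xi-(e+\rho\,v1_I)/(1+\rho).\]
We have $|\varphi'(s)|\le\min(2,|s|/\rho)$ and $|\varphi''|\le1/\rho$. Taylor's formula gives, for every vector $b$,
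\[|D\langle b,e\rangle|\le\|a\|\cdot\bigl|(b_i\varphi'(h_i))_i\bigr|+O\bigl(\|a\|_2^2|b|/\rho\bigr).\]
For small $\delta$ this is always $O_r(|b|)$, and its mean square is at most $\rho|b|^2$ because $\E h_i^2\le\|a\|_2^2$. Since $\E e=0$, lemma \ref{conc}(a) shows that $e$ satisfies the hypothesis of lemma \ref{conc}(c) with $\beta_0\ll\sqrt\rho$ and $\beta_1=O_r(1)$. So does $\xi$ given $\sigma$, since $1-\mu_i^2\le4\rho$. The vectors $v$ and $v1_I$ satisfy it with $\beta_0,\beta_1=O_r(1)$.

For $j\in\{k,2k\}$, let $B_{j,t}$ be the cyclic convolution by $j^{-1/2}(e^{iut})_{0\le u<j}$. We have $\|B_{j,t}\|_{\HS}=\sqrt m$ and $\|B_{j,t}\|\le\sqrt{2k}$. Hence, with probability $1-o(1)$ and uniformly in $t$,
\[|B_{j,t}v|=O_r(\sqrt m),\qquad |B_{j,t}(w-v)|=O_r(\sqrt{\rho m}).\]
The function $2|B_{2k,t}v|^2-|B_{k,t}v|^2$ is an extension of $\mathbf C(v)$, and likewise for $w$. Thus $[\mathbf C(w)-\mathbf C(v)]=O_r(\sqrt\rho\,m)$. With \eqref{real} we obtain $[c-\mathbf C(w)]\le\eta\alpha m$.

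\smallskip
\emph{The exact correction.} For any sign polynomial $x$ on $\Sigma$, the sequence $S_m=w+X^kx-X^{N+k}x$ is binary. The two copies of $x$ are more than $k$ apart, and their products with $w$ cancel. Therefore
\[C_u(S_m)=C_u(w)+2(xx^*)_u\qquad(1\le u\le k).\]
In particular $y=(c-\mathbf C(w))/2$ is integral. Proposition \ref{key} gives $x$ with $|C_u(S_m)-c_u|\le2$. Both numbers are congruent to $m$ modulo $4$, so they are equal.

Each $w_i$ with $i\in I$ differs from $\sigma_i$ with probability at most $\rho$. So at least half of all $\sigma$ are within Hamming distance $(3\alpha+10\rho)m$ of a solution. For small $\alpha$ and $\rho$, this forces at least $(2-\epsilon)^m$ solutions.
\end{proof}

The remaining statements use a theorem of Sen and Vir\'ag \cite[Theorem 1]{SV}. For each $n$, let $a_0,\dots,a_{n-1}$ be independent, with mean $0$, variance $1$ and uniformly bounded third absolute moments. Then the extreme eigenvalues of $(a_{|i-j|})$ are $\pm(\kappa_*+o(1))\sqrt{2n\log n}$ in probability.

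Let $c$ be uniform among the admissible vectors of $[-B,B]^k$, with $B,k\to\infty$. Each $c_u$ has mean $O(1)$ and variance $\sim B^2/3$. Hence the extreme eigenvalues of $\Gamma(c)$ are, in probability,
\begin{equation}\label{sv}
m\pm(\kappa_*+o(1))B\sqrt{\tfrac23k\log k}+O(k).
\end{equation}

\begin{proof}[Proof of theorem \ref{main} b)]
Take $B=m^{2/5}$. By \eqref{sv}, almost all the admissible vectors of $[-B,B]^k$ satisfy the conditions. There are $e^{(4/5+o(1))m}$ of them, and only $2^m$ sequences.
\end{proof}

\begin{proof}[Proof of theorem \ref{cube}]
a) If $k\lambda_m\le(1-\epsilon)m$, the eigenvalues of $\Gamma(c)$ lie in $[\epsilon m,2m]$ and $\sum c_u^2\le m\lambda_m$. So theorem \ref{main} applies. If $k\lambda_m\ge(1+\epsilon)m$, take every $c_u\le4-\lambda_m$. The sum of the entries of $\Gamma(c)$ is then negative.

b) The proportion is nonincreasing in $k$, so we may assume that $k\sim s\kappa m/L^2$ with $s=1\pm\epsilon>0$. By \eqref{sv}, the extreme eigenvalues are $m(1\pm\sqrt s+o(1))$ in probability. If $s>1$, the least one is negative. If $s<1$, theorem \ref{main} applies, because $\sum c_u^2\le k\lambda_m^2=o(m^2)$.
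\end{proof}

\section{Appendix: proof of proposition \ref{key}}\label{annex}

In this section $n$ is a power of two with $2n\le m$.

\subsection{Designs}

A \emph{design} for $n$ is a finite list of pairs $(\Sigma_i,w_i)$, where $\Sigma_i\subset\Z$ is finite and the \emph{weight} $w_i\ge1$ is a power of two. Its \emph{values} are the vectors
\[o=\Bigl(\sum_iw_i(x_ix_i^*)_u\Bigr)_{1\le u\le n},\]
where each \emph{piece} $x_i$ is a sign polynomial on $\Sigma_i$. Its \emph{size} is $\sum_i(1+\operatorname{diam}(\Sigma_i)/n)$. It \emph{solves} $(n,B)$ if every $y\in\Z^n$ with $[y]\le B$ is within $1$ of some value in every coordinate.

We have $[o]\le\sum w_i\|x_i\|^2$. A design of size $s$ has at most $2^{sn}$ values, all congruent modulo $2$. Joining two lists adds their values and their sizes. The \emph{dilation} $X\mapsto X^2$ turns a design for $n/2$ into a design for $n$ of the same size, whose values vanish at the odd shifts.

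For $y\in\R^n$ we put
\[y^{\ev}=(y_2,y_4,\dots,y_n),\qquad y^{\od}=\sum_{|4v+1|\le n}y_{|4v+1|}X^v.\]
Each odd shift occurs once in $y^{\od}$, and $[y^{\ev}]\le[y]$. If $a$ and $b$ are sign polynomials, so is $x=Xa(X^4)+b^*(X^4)$, and
\begin{equation}\label{piece}
xx^*=(aa^*+bb^*)(X^4)+X\,(ab)(X^4)+X^{-1}(ab)^*(X^4).
\end{equation}
So this piece produces the coefficients of $ab$ at the odd shifts. The next lemma extends this to integer polynomials.

\begin{lemme}\label{layers}
Let $D=2^s$, and let $a$ be an integer polynomial supported in $J=[-2n,2n]$ with $|a|_\infty\le D$. Then $2a=\sum_{i=0}^s2^i(a_i+a_i')$, where $a_i,a_i'$ are sign polynomials on $J$ of norm at most $\|a\|/D+O(\sqrt n)$.
\end{lemme}

\begin{proof}
Let $a^{(0)}=a$ and let $a^{(i+1)}$ be a rounding of $a^{(i)}/2$. Put $\alpha_i=a^{(i)}-2a^{(i+1)}$ for $i<s$, and $\alpha_s=a^{(s)}$. Then $a=\sum2^i\alpha_i$, and the $\alpha_i$ have coefficients $0,\pm1$ and satisfy the norm bound. Rounding half the indicator of the zeros of $\alpha_i$ in $J$ gives a sign polynomial $\phi_i$ on that set with $\|\phi_i\|\ll\sqrt n$. Take $a_i,a_i'=\alpha_i\pm\phi_i$.
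\end{proof}

\subsection{Approximate solutions}

Let $V=2F_{2n}-F_n$. It preserves the coefficients with $|u|\le n$, removes those with $|u|\ge2n$, and multiplies $\|\cdot\|$ and $\|\cdot\|_2$ by at most $3$.

\begin{lemme}\label{steer}
Let $T\ge1$ be an integer, $M=(T+2)n$, and let $y\in\R^n$ satisfy $[y]\le Tn/10$. There is a random sign polynomial $x$ on $[0,M)$, centered and of the type of lemma \ref{conc}, such that
\[d=V\bigl(\E(xx^*)-xx^*\bigr)\]
is an extension of $(y_u-(xx^*)_u)_{1\le u\le n}$, and $\N_p(d(t))\ll n(\sqrt{pT}+p)$ for $p\ge2$. Given at most $20n$ bounded functions $\varphi$, with probability at least $9/10$ we have, for all of them,
\[\|d\|\ll n\bigl(\sqrt{T\log2n}+\log2n\bigr),\qquad \Bigl|\int d\varphi\Bigr|\ll\sqrt{Tn\log2n}\,\|\varphi\|.\]
\end{lemme}

\begin{proof}
Let $Y$ be the $M\times M$ Toeplitz matrix of an optimal extension of $y$, with its diagonal removed. Let $\Pi$ be the projection on the middle $Tn$ coordinates, and $A=(\Pi Y+Y\Pi)/(2Tn)$. Then $\|A\|\le1/5$ and $\sum_iA_{i,i+u}=y_u$ for $1\le u\le n$.

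We use Krivine's device \cite{Kr}. Put $G_{ij}=\operatorname{arsinh}(eA_{ij})$. The operator norm is submultiplicative for entrywise products, so $\|G\|\le\arcsin(e/5)<1$. Let $g$ have covariance $I+G$ and take $\mu_j=\sin$. For $i\ne j$ we get $\E x_ix_j=e^{-1}\sinh G_{ij}=A_{ij}$. So $d$ is an extension as stated.

The quadratic form defining $d(t)$ has operator norm $O(n)$ and Hilbert--Schmidt norm $O(\sqrt{Mn})$, so lemma \ref{conc}(b) bounds its moments. Next, $D_jd=-V(X^jx^*+X^{-j}x-2x_j)$. Bessel's inequality gives, for every bounded $\chi$,
\begin{equation}\label{grad}
\Bigl|\Bigl(\int\chi D_jd\Bigr)_j\Bigr|\ll\min\bigl(\|\chi\|\sqrt M,\ \|\chi\|_2\|x\|\bigr).
\end{equation}
Hence $\N_p(\int d\varphi)\ll\sqrt{pM}\|\varphi\|$. We conclude by a union bound with $p=2+\log2n$.
\end{proof}

This reduces $[y]$ only when $T$ is at least of order $\log n$. With weights, $T$ of order $\ell$ is enough.

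\begin{lemme}\label{halve}
Let $T_1=\lceil K_1\ell\rceil$, where $K_1$ is a large constant. There is a design of size $O(\ell)$, with weights at most $2L^4$, such that every $y\in\R^n$ with $[y]\le T_1n/10$ has a value $o$ with $[y-o]\le T_1n/20$.
\end{lemme}

\begin{proof}
Take $x$ and $d$ from lemma \ref{steer} with $T=T_1$. If $n\le L^{100}$, the piece $x$ suffices. Otherwise we remove the rare peaks of $d$.

Let $\tau=Tn/100$. Choose a smooth $\Psi$ vanishing on $[-\tau,\tau]$, with $|\Psi(s)-s|\le2\tau$, $|\Psi'|\le1$ and $|\Psi''|\ll1/\tau$. Choose a smooth $\Theta:\R\to[0,1]$ equal to $0$ on $[-\tau/4,\tau/4]$ and to $1$ outside $[-\tau/2,\tau/2]$, with $|\Theta^{(i)}|\ll\tau^{-i}$ for $i=1,2$.

Put $Y=\int\Theta(d)$. The moment bound for $d(t)$, with $p$ a small multiple of $T$, gives $\E Y\le L^{-100}$. Taylor's formula, \eqref{grad} and $\|D_jd\|_2^2\ll n$ give $|DY|\ll\sqrt{T/n}$. So $\N_{2L}(Y)\le L^{-48}$.

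Now let $F=\int\Psi(d)\varphi$, where $\|\varphi\|\ll\sqrt n$. Changing one sign moves $d$ by at most $16n\le\tau/2$, so it changes $\Psi(d)$ only where $\Theta(d)=1$. Taylor's formula, \eqref{grad} and $\|D_jd\|\ll\|x\|$ give
\[|DF|\ll\sqrt{nY}\,\|x\|+Y\sqrt T\,\|x\|^2.\]
Lemma \ref{conc}(a) gives $\N_{4L}(\|x\|)\ll\sqrt{LTn}$, and then $\N_L(F-\E F)\le nL^{-22}$.

Let $P,Q$ be the Rudin--Shapiro pair of length $n$, and $f=V(\Psi(d)-\E\Psi(d))$. The $O(n)$ coefficients of $Pf$ and $Qf$ have the form $F-\E F$. Also $|\E\Psi(d(t))|\le\E|d(t)|\le\tau$. So we can fix $x$ such that
\[|Pf|_\infty,\ |Qf|_\infty\le nL^{-20},\qquad\|f\|\le nL^2.\]
The coefficients of $d-f$ of indices $1,\dots,n$ have the extension $d-\Psi(d)+\E\Psi(d)$, of norm at most $3\tau$. It remains to produce $f$ with an error $O(n)$.

Let $w\in[L^4,2L^4)$ be a power of two, $\rho=L^{-20}/w$ and $\beta=1/(128(1-\rho)wn)$. For $Z\in\{P,Q\}$ and $(\varepsilon_{-2},\dots,\varepsilon_2)\in\{-1,1\}^5$, put
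\[\mu=(1-\rho)Z\sum_{i=-2}^2\varepsilon_iX^{in}+\varepsilon_0\beta Zf.\]
These $64$ polynomials are supported on $[-2n,3n)$, where their coefficients have moduli in $[1-2\rho,1]$. Since $f^*=f$, we have
\[w\sum\mu\mu^*=\text{constant}+f+64wn\beta^2f^2,\]
and the last term is $O(n)$. Round each $\mu$ to independent signs with the same means. By Bernstein's inequality for sums, the error can be taken of norm $O(\sqrt{\rho nL})$. As $\|\mu\|\ll\sqrt n$, the weighted sum changes by $O(wn\sqrt{\rho L})=O(n)$. With these $64$ pieces of weight $w$, we get $[y-o]\le3\tau+O(n)\le Tn/20$.
\end{proof}

\subsection{Correction digit by digit}

The next lemma is expensive, and we shall use it for $O(\ell)$ valuations only.

\begin{lemme}\label{digits}
There is a constant $K_2$ with the following property. Let $n\ge2$, let $T\ge L$ be an integer, and suppose that a design solves $(n/2,K_2n\sqrt{TL})$. Then its dilate, joined to a design of size $O(T)$ with unit weights, solves $(n,Tn/10)$.
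\end{lemme}

\begin{proof}
Write $n=2^s$. Take $d$ from lemma \ref{steer} and put $e=\sum_vd_{4v+1}X^v$. Then $e=P_sz+Q_sz'$, where $z=P_s^*e/2n$ and $z'=Q_s^*e/2n$. By lemma \ref{steer} we may assume that $\|e\|\le\|d\|\ll n\sqrt{TL}$, and that $z,z'$ have coefficients $O(\sqrt{TL})$. Their norms are $O(\sqrt{nTL})$.

Suppose that $P_jz+Q_jz'$ remains to be produced at the odd shifts. Write $z=2a+\xi$ and $z'=2a'+\xi'$, where $a,a'$ are roundings of $z/2,z'/2$. We produce $2aP_j+2a'Q_j$ by lemma \ref{layers} and \eqref{piece}. For $j\ge1$ there remains
\[P_j\xi+Q_j\xi'=P_{j-1}(\xi+\xi')+Q_{j-1}X^{2^{j-1}}(\xi-\xi').\]
The new $z,z'$ have coefficients at most $4$ and norm $O(\sqrt n)$, and all supports stay in $[-2n,2n]$. After the step $j=0$ there remains $\xi+\xi'$, which we treat once more with the factor $1$. The error at each odd shift $u\le n$ is then an integer of modulus less than $2$.

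The first step uses lemma \ref{layers} with $D$ of order $\sqrt{TL}$, and the $O(L)$ others use $D=2$. So these pieces have total weight $O(\sqrt{TL})$, and each has norm $O(\sqrt n)$. We replace their weights by repetitions. The remaining error $y'$ satisfies $[y']\ll n\sqrt{TL}$, and the given design corrects its even part.
\end{proof}

\subsection{A bilinear exponential sum}

Let $\nu=\lceil n/2\rceil$ and $R=\Z[X]/(X^\nu+1)$. This is the ring of integers of a cyclotomic field $\mathbb K$. We identify $R_\R=R\otimes\R$ with the Euclidean space $\R^\nu$ through the coefficients, and we regard $y^{\od}$ as an element of $R_\R$. The letter $\omega$ runs over the roots of $X^\nu+1$. Put
\[\hh(a)=\max\bigl(|a|_\infty,\ \nu^{-1/2}\max_\omega|a(\omega)|\bigr).\]
By interpolation, a representative of $a$ on $\nu$ consecutive exponents has $\|a\|\ll L\max|a(\omega)|$.

We fix $q\in R$ with
\[\sqrt\nu\le|q(\omega)|\ll\sqrt\nu,\qquad\hh(q)\le L.\]
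To find it, prescribe the values $\pm K\sqrt\nu$, with $K$ a large constant and one random sign for each pair of conjugate roots. The coefficients are $O(\sqrt L)$ with positive probability, and we take a rounding. The group $G=R/qR$ satisfies $\nu^{\nu/2}\le|G|\le e^{O(\nu)}\nu^{\nu/2}$. By rounding $z/q$ for $z\in R$, we also fix a system $\mathcal Z_n$ of representatives of $G$ with $\hh(z/q)\ll1$.

Let $H=L^9$, and let $a,b\in R$ be independent, with probabilities proportional to $e^{-\pi|a|^2/H^2}$. The Poisson formula gives $\E e^{\langle v,a\rangle}\le e^{H^2|v|^2/4\pi}$. Hence, with probability at least $1-e^{-L}$,
\begin{equation}\label{good}
\hh(a),\ \hh(b),\ \hh(ab/q)\le L^{21}.
\end{equation}
For the coefficients of $ab/q$, condition on $b$ and use $|b/q|\le|b|/\sqrt\nu$.

Write $\mathbf e(x)=\exp(2\pi ix_0)$, where $x_0$ is the constant coefficient of $x\in R_\R$, and put $\psi(\theta)=\E\,\mathbf e(\theta ab)$. The law of $a$ has a positive Fourier transform, so $0<\psi\le1$.

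\begin{lemme}\label{weyl}
There is a function $W\ge0$ on $R_\R/R$, with $W(0)\ge1$, whose sum over any coset of $q^{-1}R/R$ is at most $1+L^{-14}$, and such that
\[\psi^T\le L^{-2\nu T}+W\qquad\text{for all integers }T\ge30\ell.\]
In particular, the mean of $W$ is at most $2/|G|$.
\end{lemme}

\begin{proof}
For a lattice $\Lambda$ of rank $r$, put $\vartheta(\Lambda)=\sum_{x\in\Lambda}e^{-\pi|x|^2}$ and $\Delta(\Lambda)=(\det\Lambda)^{1/r}$. The lattice is \emph{semistable} if no nonzero sublattice has a smaller $\Delta$. We use three standard facts (see \cite[Section 2]{RS}).
\begin{itemize}
\item The dual of a semistable lattice is semistable.
\item Among the sublattices minimizing $\Delta$ there is a largest one. It is primitive, semistable, and invariant under the isometries of $\Lambda$.
\item If $\Lambda'$ is primitive, then $\vartheta(\Lambda)\le\vartheta(\Lambda')\vartheta(\Lambda/\Lambda')$.
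\end{itemize}
Since $X^\nu+1$ is irreducible, the second fact shows that an $R$-lattice of rank $\nu$ on which $X$ acts isometrically is semistable.

The reverse Minkowski theorem \cite{RS} states that $\vartheta(\Lambda)\le3/2$ if $\Lambda$ is semistable and $\Delta=10(\log r+2)$. For semistable lattices of rank $r\le2\nu$, it follows that
\begin{equation}\label{rm}
\vartheta(\Lambda)\le
\begin{cases}
1+e^{-L}&\text{if }\Delta\ge L^2,\\
\frac32(L^2/\Delta)^r&\text{if }\Delta\le L^2,\\
(1+e^{-L})\Delta^{-r}&\text{if }\Delta\le L^{-2}.
\end{cases}
\end{equation}
Indeed, dilating by $s\ge L/11$ raises each nonzero term to the power $s^2$, which gives the first line. The other two follow from it by the Poisson formula.

Again by the Poisson formula, $\psi(\theta)\le H^{-\nu}\vartheta(\Lambda)$, where
\[\Lambda=\{(z/H,\ H(\theta z-w)):z,w\in R\}.\]
This lattice has determinant $1$, and $X$ acts on it isometrically. If it is semistable, then $\vartheta(\Lambda)\le\frac32L^{4\nu}$. Otherwise its largest minimizing sublattice $\Lambda'$ is an $R$-module of rank $\nu$ over $\Z$. Both $\Lambda'$ and $\Lambda/\Lambda'$ are then semistable, with reciprocal values of $\Delta$. If $\Delta(\Lambda')\ge L^{-2}$, we get $\vartheta(\Lambda)\le\frac94L^{6\nu}$. In these two cases $\psi(\theta)\le L^{-2\nu}$.

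In the remaining case, $\vartheta(\Lambda)\le(1+e^{-L})^2/\det\Lambda'$. The sublattice $z=0$ has $\Delta=H$, so $\Lambda'$ is given by an equation $w=\alpha z$ with $\alpha\in\mathbb K$. Here $z$ runs over the ideal $\{z\in R:\alpha z\in R\}$, whose norm we denote by $N_\alpha$. Computing $\det\Lambda'$, we obtain
\[\psi(\theta)\le(1+e^{-L})^2N_\alpha^{-1}U(\theta-\alpha),\qquad U(\beta)=\prod_\omega\bigl(1+H^4|\beta(\omega)|^2\bigr)^{-1/2}.\]
So we take $s=\lceil30\ell\rceil$ and
\[W(\theta)=(1+e^{-L})^{2s}\sum_{\alpha\in\mathbb K}N_\alpha^{-s}U(\theta-\alpha)^s.\]

It remains to bound the sums over cosets. At most $N$ classes $\alpha\in\mathbb K/R$ belong to a given ideal of norm $N$. There is one prime above $2$, and every other prime has norm greater than $2\nu$, since $X$ has order $2\nu$ in its residue field. So there are at most $N$ primes of norm $N$. The Euler product gives
\[\sum_{\alpha\in\mathbb K/R}N_\alpha^{-s}\le\zeta_{\mathbb K}(s-1)=1+O(2^{-s})=1+O(L^{-20}).\]

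Next, let $g_1,\dots,g_s\in R_\R$ be independent, with density $e^{-\pi|g|^2}$. Then
\[U(\beta)^s=\E\exp\Bigl(-\pi H^4\sum_i|\beta g_i|^2\Bigr).\]
A Gaussian sum over a coset of a lattice is at most the sum over the lattice. Hence the sum of $U^s$ over a coset of $q^{-1}R$ is at most $\E\vartheta(\Lambda_g)$, where $\Lambda_g=\{(H^2\beta g_i)_i:\beta\in q^{-1}R\}$. This lattice is semistable, and
\[\det\Lambda_g=H^{2\nu}\prod_\omega\Bigl(\sum_i|g_i(\omega)|^2\Bigr)^{1/2}|q(\omega)|^{-1}.\]
Up to conjugation, the $g_i(\omega)/\sqrt\nu$ are independent Gaussian variables of fixed variance. Therefore $\E(1/\det\Lambda_g)\le e^{O(\nu)}H^{-2\nu}$, and \eqref{rm} gives
\[\E\vartheta(\Lambda_g)\le1+e^{-L}+e^{O(\nu)}(L/H)^{2\nu}\le1+L^{-15}.\]
Multiplying the three factors completes the proof.
\end{proof}

Products in $R$ can be realized by designs. Let $a,b\in R$ have $\hh\le L^{25}$. Represent $a$ on $[0,\nu)$, and extend the coefficients of $b$ antiperiodically to $[-2\nu,\nu)$. Decompose both by lemma \ref{layers}, and form the piece \eqref{piece} for each pair of layers, with the product of their weights. This gives the \emph{product design}, of size $O(\ell^2)$ and with weights $L^{O(1)}$. The pieces have norm $L^{O(1)}\sqrt n$, and the value $o(a,b)$ satisfies
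\begin{equation}\label{prod}
o(a,b)^{\od}=4ab\ \text{ in }R,\qquad o(a,b)^{\ev}=f_1(a)+f_2(b)
\end{equation}
for some maps $f_1,f_2$. We extend $f_1,f_2$ by zero to the whole of $R$.

\subsection{Sets of partial solutions}

We now work with sets of errors that are still to be corrected. The first lemma enlarges such a set. The second uses its size to correct the odd shifts, and leaves a large set for the even ones.

\begin{lemme}\label{expand}
Let $T$ be an integer with $30\ell\le T\le L$. There is a design of size $O(T\ell^3)$, with weights $L^{O(1)}$, and a set $\mathcal O$ of its values, all with $[o]\le L^{O(1)}n$, such that every finite nonempty $\A\subset\Z^n$ satisfies
\[|\A-\mathcal O|\ge e^{-O(n)}\min\bigl(n^{n/2},\ L^{Tn}|\A|\bigr).\]
\end{lemme}

\begin{proof}
We first treat one valuation. Suppose that every nonempty fiber of $y\mapsto y^{\ev}$ on $\A$ has $\phi$ elements. Let $30\ell\le J\le L^2$, and let $\mathcal O_J$ be the set of sums of $J$ values $o(a,b)$ with $(a,b)$ as in \eqref{good}. We claim that
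\begin{equation}\label{one}
|\A-\mathcal O_J|\ge\tfrac1{12}|\A|\min\bigl(L^{Jn},\ |G|/\phi\bigr).
\end{equation}
Consider the characteristic function of $o(a,b)$ at $(\theta,\theta')$, where $\theta$ is dual to the odd part. By \eqref{prod} and the Cauchy--Schwarz inequality in $a$, its squared modulus is at most
\[\E_{b,b'}\bigl|\E_a\mathbf e(4\theta a(b-b'))\bigr|=\E_a\bigl(\E_b\mathbf e(4\theta ab)\bigr)^2\le\psi(4\theta).\]
Here we used the positivity of the Fourier transforms. Let $p$ be the law of $-\sum_{i\le J}o(a_i,b_i)$, for independent pairs $(a_i,b_i)$. For each $\theta$, the mean of $|\widehat{1_\A}|^2$ over $\theta'$ is at most $\phi|\A|$. So Parseval's identity and lemma \ref{weyl} give
\[\sum(1_\A*p)^2\le L^{-Jn}|\A|+2\phi|\A|/|G|.\]
Conditioning all the pairs on \eqref{good} gives a law at most $2p$. The claim follows from the Cauchy--Schwarz inequality.

Let $h$ be the least integer with $2^h\ge\min(L,2n)$. Let $\pr_j$ be the restriction to the shifts divisible by $2^j$, and let $G_j$ be the group $G$ attached to $n/2^j$. For each $j<h$, interleave $2^j$ copies of the product design for $n/2^j$, replacing corresponding pieces $x_i$ by the single piece
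\[\sum_{0\le i<2^j}X^ix_i(X^{2^j}).\]
The result is a design for $n$ of size only $O(\ell^2)$. We take it $T$ times. Under $\pr_j$, its values give the set $\mathcal O_{2^jT}$ for $n/2^j$. These $h$ designs, with the pairs restricted to \eqref{good}, form the required design and the set $\mathcal O$.

We may assume that $|\A|\le n^{n/2}$. Apply the dyadic pigeonhole principle for $j=0,\dots,h-1$ in turn. After reducing $|\A|$ by a factor $e^{O(n)}$ at most, all the fibers of $\pr_j\A\to\pr_{j+1}\A$ have the same size $\phi_j$.

Now take $j=h-1,\dots,0$ in turn. Apply \eqref{one} to the image of the current set under $\pr_j$. For each point of the resulting difference set, choose one representation, and translate the whole corresponding fiber of $\pr_j$ by the chosen value. This preserves $\phi_0,\dots,\phi_{j-1}$. It multiplies the cardinality by a factor which is at least $1$, and at least $\frac1{12}\min(L^{Tn},|G_j|/\phi_j)$.

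If one of these minima is $L^{Tn}$, we are done. Otherwise the final set has at least
\[12^{-h}\prod_{j<h}|G_j|\ge e^{-O(n)}n^{(1-2^{-h})n/2}\ge e^{-O(n)}n^{n/2}\]
elements.
\end{proof}

Let $K_3$ and then $K_4$ be large constants. We call $\A\subset\Z^n$ a \emph{reserve} for $n$ if
\[[y]\le L^{K_3}n\ \text{ for all }y\in\A,\qquad|\A|\ge n^{n/2}e^{-K_4\ell^2n}.\]

\begin{lemme}\label{descent}
There is a design of size $O(\ell^4)$, with weights $L^{O(1)}$, with the following property. Let $\A$ be a reserve for $n$, and let $\mathcal Z$ be $\mathcal Z_n$ or $-\mathcal Z_n$. For all but a proportion $L^{-2}$ of the $z\in\mathcal Z$, there are vectors $y-o$, with $y\in\A$ and $o$ a value, such that
\[|(y-o)^{\od}-4z|_\infty\le1.\]
If $n\ge2$, the even parts of these vectors contain a reserve for $n/2$.
\end{lemme}

\begin{proof}
\emph{Enlarging.} Lemma \ref{expand} with $T=\lceil K_4\ell\rceil$ gives at least $e^{-O(n)}n^{n/2}$ errors $y$, all with $[y]\le2L^{K_3}n$.

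\smallskip
\emph{Reducing the norms.} To each of them we apply lemma \ref{halve} repeatedly, with the weights multiplied by $2^i$, where $i$ decreases from $O(\ell)$ to $0$. Then we apply lemma \ref{steer} with $T=T_1$. For the new error $y$, each coefficient of $y^{\od}/q$ has the form $\int d\varphi$ with $\|\varphi\|\ll L/\sqrt\nu$, by interpolation. Also $\|y^{\od}\|\ll L\|d\|$, by the usual bound for partial Fourier sums. So we can ensure that
\[[y]\le L^3n,\qquad\hh(y^{\od}/q)\le L^3.\]
This step has size $O(\ell^2)$, so it has $e^{O(\ell^2n)}$ values. The set $\A'$ of new errors therefore satisfies
\[|\A'|\ge n^{n/2}e^{-O(\ell^2n)},\]
with a constant that depends on $K_3$ but not on $K_4$.

Since $|y|\le L^3n$, the odd parts and the even parts each take at most $N=n^{n/4}e^{O(\ell n)}$ values. Let $\mathcal B\subset R$ be the set of odd parts that occur at least $|\A'|/2N$ times in $\A'$. Then $|\mathcal B|\ge|\A'|/2N$.

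\smallskip
\emph{Correcting the odd shifts.} For $x\in\mathcal B$, let $\bar x$ be a rounding of $x/4$. Then $\hh(\bar x/q)\le L^3$. So the map $x\mapsto\bar x\bmod q$ has fibers of size $e^{O(\ell n)}$, and its image $\bar{\mathcal B}$ has density at least $e^{-O(\ell^2n)}$ in $G$.

Let $\bar x$ be uniform in $\bar{\mathcal B}$, and consider $\bar x-\sum_{i\le T}a_ib_i\in G$, for independent pairs $(a_i,b_i)$. By Parseval's identity and lemma \ref{weyl}, the squared moduli of the nontrivial Fourier coefficients of its law have sum at most
\[L^{-2\nu T}|G|/|\bar{\mathcal B}|+L^{-14}.\]
This is at most $2L^{-14}$ when $T$ is a large constant times $\ell$. The law is then within $L^{-6}$ of the uniform law in total variation. Hence, for all but a proportion $L^{-2}$ of the $z\in\mathcal Z$, there are $x\in\mathcal B$, pairs $(a_i,b_i)$ satisfying \eqref{good}, and $a_0\in R$ such that
\[\bar x-\sum_{i=1}^Ta_ib_i-a_0q=z.\]
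Dividing by $q$ shows that $\hh(a_0)\le L^{25}$. So $T+1$ product designs produce $4(\bar x-z)$ at the odd shifts. Finally, let $a$ be a rounding of $(x-4\bar x)/2$. We have $|a|_\infty\le2$ and $\|a\|\ll\sqrt n$, and we produce $2a$ by lemma \ref{layers} and \eqref{piece} with $b=1$.

Subtract this one value from all the elements of $\A'$ with odd part $x$. Their odd part is now within $1$ of $4z$. Their even parts remain distinct, and there are at least $|\A'|/2N\ge n^{n/4}e^{-O(\ell^2n)}$ of them. Their norms are at most $L^{O(1)}n$, with an exponent independent of $K_3$ and $K_4$ because $T\le L$. So they form a reserve for $n/2$, if $K_3$ and then $K_4$ are large enough.
\end{proof}

\begin{lemme}\label{deep}
There is a design of size $O(L\ell^4)$, with weights $L^{O(1)}$, that solves $(n,L^2n)$.
\end{lemme}

\begin{proof}
Let $\mathcal D$ consist of the design of lemma \ref{expand} with $T=\lfloor L\rfloor$, and of the designs of lemma \ref{descent} for $n,n/2,\dots,1$, suitably dilated. Let $\mathcal Z^{(n)}$ be the set of $z\in\Z^n$ with $z^{\od}\in\mathcal Z_n$ and, if $n\ge2$, $z^{\ev}\in\mathcal Z^{(n/2)}$.

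Let $y\in\Z^n$ satisfy $[y]\le2L^2n$. Lemma \ref{expand} turns $\{y\}$ into a reserve, and we then apply lemma \ref{descent} at each of the $O(L)$ valuations. A later valuation does not disturb an earlier one, and each reserve depends only on the earlier parts of $z$. So, for either choice of sign, more than half of the $z\in\mathcal Z^{(n)}$ are such that $y\pm4z$ is within $1$ of a value of $\mathcal D$ in every coordinate.

Let $e\in\{0,1\}^n$ be the common parity of the values of $\mathcal D$, so that $[e]\le2n$. If $[y]\le L^2n$, there is a single $z$ for which $y-e-4z$ and $e+4z$ are both within $1$ of values of $\mathcal D$. By parity, $e+4z$ is itself a value. Hence two copies of $\mathcal D$ solve $(n,L^2n)$.
\end{proof}

\subsection{Proof of proposition \ref{key}}

Let $n$ be the least power of two with $n\ge m/(L\ell^5)$. Choose $h=O(\ell)$ so that $2^h$ exceeds the bound for the weights in lemma \ref{deep}. Let $\eta_1$ be a small constant and $K$ a large one, and put
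\[T^{(0)}=\lfloor\eta_1\alpha m/n\rfloor,\qquad T^{(i+1)}=\lceil T^{(i)}/2+KL\rceil.\]
Then $L\le T^{(i)}\le L^2$ and $K_2\sqrt{T^{(i)}L}\le T^{(i+1)}/20$. Start from the design of lemma \ref{deep} for $n/2^h$, and apply lemma \ref{digits} with $T=T^{(i)}$ for $i=h-1,\dots,0$. We obtain a design of size $O(T^{(0)}+L\ell^4)$ that solves $(n,T^{(0)}n/10)$.

Every piece $x$ of weight $2^{j+1}>1$ is now a polynomial in $X^{2^h}$, with $j<h$. We replace it by the two pieces $xP_j$ and $xQ_j$ of weight $1$. They are sign polynomials on fixed sets, and they give the same value.

We then lay all the pieces end to end, with gaps longer than $n$. This gives one sign polynomial on a fixed set $\Sigma$ of diameter $O(nT^{(0)}+nL\ell^4)$. The diameter is at most $\alpha m$ if $\eta_1$ is small.

Finally, let $y\in\Z^k$ satisfy $[y]\le\eta\alpha m$, where $\eta=\eta_1/20$. Complete $y$ to a vector of $\Z^n$ by taking the nearest integers to the coefficients of an optimal extension. The norm increases by at most $n$, so it stays below $T^{(0)}n/10$. The design therefore approximates $y$ within $1$. \qed

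\end{document}
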